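\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\BAP}{\mathrm{BAP}}
\newcommand{\TAP}{\mathrm{TAP}}
\newcommand{\Rm}{R_{\max}}
\newcommand{\Vm}{V_{\max}}
\DeclareMathOperator{\tr}{tr}

\title{\bf Offline Inventory and Pricing under Censored and Dependent Demand:
A Short Proof of the Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the regret bounds of Gundem and Qi for two fitted Q-iteration algorithms
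that learn prices and order quantities from censored sales when demand is serially
dependent. We prove both of their theorems by one short argument, which telescopes
the last fitted value function along a trajectory and stops when a run of stockouts
becomes longer than the data support. It needs no optimal Q-function and no
structure theory for the optimal policy, and it covers both algorithms and both
function classes at once. The resulting bound is explicit and slightly stronger:
the termination action penalty disappears, and several assumptions go unused. As in
the original proof, a spectral condition and a sampling condition are needed in
addition to the printed hypotheses. Examples show that neither can be omitted.
\end{abstract}

\section{Introduction}

A retailer that learns from its sales records sees demand only on days when stock
does not run out. If demand is serially dependent, a stockout hides part of today's
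profit and also part of the state that determines tomorrow's demand. \citet{GQ},
hereafter GQ, propose two algorithms for this problem, Censored Fitted Q-Iteration
(C-FQI) and its pessimistic variant (PC-FQI). Their main result is a general regret
bound (their Theorem~2), which they reach from an idealized case (their Theorem~1)
through ten appendices, H to Q. This paper gives a short proof of both.

\subsection{Motivating Example}

Suppose a bakery's records never show more than three sold-out days in a row. From
them it fits a table of values, indexed by what has happened since demand was last
seen. If each entry nearly equals one day's profit plus the discounted value of the
next entry, then the table can be used to keep the accounts of any policy. A policy
that follows the table earns about what the table promises. No rival earns much more
before its fourth consecutive sold-out day, and what it earns afterwards is
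discounted. This comparison requires no knowledge of what the best rival does.

\subsection{Problem Statement, Main Results and Contributions}

We bound the regret of the two algorithms, unchanged, against the best policy that
uses only observed information.

(i) A Short Proof. GQ construct an optimal stationary policy in a constrained class,
prove a performance difference lemma for histories, unroll four error recursions,
splice in a conditionally optimal policy, and estimate the confidence widths in four
separate cases. We replace these steps with one stopped telescoping sum
(Lemma~\ref{lem:stop}), one scalar recursion (Lemma~\ref{lem:res}) and one width
estimate (Lemma~\ref{lem:width}). The only result we quote is a tail inequality for
sums of independent vectors in a Hilbert space.

(ii) A Stronger Bound. Theorem~\ref{thm:main} implies GQ's Theorems~1 and~2
(Corollaries~\ref{cor:ideal} and~\ref{cor:general}). It has no termination action
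penalty and does not use their Assumptions~5, 9 or~11. Their proof also hides in its
constants a lower bound on a kernel eigenvalue and a lower bound on the
``learnability probability''. We need neither.

(iii) Explicit Hypotheses. GQ's proof uses two conditions that their theorem
statements leave out. We state them as Assumptions~\ref{as:feat}
and~\ref{as:samp}, and show in Appendix~\ref{app:ex} that the theorems are false if
either is dropped.

\subsection{Literature Review}

The model, algorithms and target theorems are due to GQ, and we know of no other
proof of these theorems. Their error propagation is in the style of \citet{Munos},
and their confidence widths come from \citet{JYW} and \citet{Chang}.

Our tools are classical. \citet{WB} bound the loss of a greedy policy by its Bellman
residual, and \citet[Theorem~2]{XJ} give the telescoping form that is closest to our
Lemma~\ref{lem:stop}. Lemma~\ref{lem:res} is a form of the usual sup-norm analysis
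of approximate value iteration \citep{BT}. Lemma~\ref{lem:markov}, a version of GQ's
Lemma~1, is the filtering argument of \citet{Astrom}. Histories since the last
observation serve as states in \citet{CL}, and \citet{ZAS} truncate a related model
with a zero continuation value. Concentration of regularized covariance operators in
Hilbert--Schmidt norm is standard in kernel regression \citep{CD}, and \citet{SVZ}
prove a uniform posterior variance bound close to Lemma~\ref{lem:width}. What we add
is the observation that, with a suitable stopping time, these tools replace all of
the constrained dynamic programming in GQ's analysis.

\section{Problem Formulation}

\subsection{Underlying and Observed Processes}

The state $S_t=(X_t,Y_t,D_{t-1})$ consists of covariates, inventory and the previous
demand. The action $A_t=(P_t,O_t)$ is a price and an order. Inventory evolves by
$Y_{t+1}=(Y_t+O_t-D_t)^+$, and the profit is
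\[
R_t=P_t\min(Y_t,D_t)-C_1(D_t-Y_t)^+-C_2O_t-C_3(Y_t-D_t)^+,\qquad |R_t|\le\Rm .
\]
The process $(S_t,A_t,R_t)$ is a time-homogeneous Markov decision process on Borel
spaces. The retailer sees only $W_t=(X_t,Y_t,Z_{t-1},\Delta_{t-1})$, where
$Z_t=\min(Y_t,D_t)$, $\Delta_t=\ind[Y_t\ge D_t]$ and $\Delta_{-1}=1$. Period $t$ is
\emph{censored} if $\Delta_t=0$.

A policy chooses $A_t$, possibly at random, from the observed past
$\mathcal F_t=\sigma(W_0,A_0,\dots,W_t)$. For a fixed initial law and
$\gamma\in[0,1)$, let $J(\pi)=\E^\pi\sum_{t\ge0}\gamma^tR_t$, and let $\pi^*$
maximize $J$. With $\Vm=\Rm/(1-\gamma)$,
\[
\Reg(\pi):=J(\pi^*)-J(\pi)\le2\Vm .
\]
Policies are evaluated on a fresh trajectory, with all fitted objects held fixed.

The \emph{block} $H_t$ is the history since demand was last seen. That is, $H_t=W_t$
if $\Delta_{t-1}=1$, and $H_t=(H_{t-1},A_{t-1},W_t)$ otherwise. Its \emph{depth}
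$|H_t|$ is the number of consecutive censored periods just before $t$. A
block--action pair has the depth of its block.

\subsection{Offline Data and Algorithms}

The data are $N$ i.i.d.\ trajectories of length $T$ generated by a behavior policy.
Let $\cO^{(i)}$ be the collection of observed pairs $(H_t,A_t)$ of depth $i$, and let
$K=\lceil\log(NT)/(2(1-\gamma))\rceil\le T$. We write $m\le K$ for GQ's $n_{K,b}$,
the longest censored run that the behavior policy can produce in a window of $K$
periods. The algorithms estimate $m$ by the longest such run in the data. The
estimate equals $m$ whenever $\cO^{(m)}$ is nonempty, as it is on the event
$\Omega_{\rm str}$ of Assumption~\ref{as:gq} below, so we describe the algorithms
with $m$ in its place.\footnote{This is GQ's verbal definition of the estimate
$\hat m$. Their displayed formula skips runs that start after period $T-K$. For that
variant, or any estimate with $\Pr(\hat m\ne m)\le\omega_{NT}$ (their Assumption~8),
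our argument applies on $\{\hat m=m\}$. The complement costs $\omega_{NT}$ in
probability, or $2\Vm\omega_{NT}$ in regret if one averages over it as they do.}

In a censored period the algorithms put an estimate of the demand into the profit
formula. This gives an imputed profit $\widehat R(H_t,A_t)$, with
$|\widehat R|\le\Rm$ as in GQ. Let $R_t^*$ equal $R_t$ if $\Delta_t=1$, and
$\widehat R(H_t,A_t)$ otherwise. For a bounded function $Q$ on pairs of depth at most
$m$, put
\[
V_Q(h)=\max_aQ(h,a)\quad\text{if }|h|\le m,\qquad V_Q(h)=0\quad\text{if }|h|=m+1 .
\]
Maxima are assumed to be attained by measurable selections. No function is fitted at
depth $m+1$, so we leave it at its initial value $0$. The end of
Appendix~\ref{app:stop} treats the alternative convention.

Both algorithms start from $Q_0=0$. For $k=1,\dots,K$ they regress
$R_t^*+\gamma V_{Q_{k-1}}(H_{t+1})$ on $(H_t,A_t)$ within each $\cO^{(i)}$ to obtain
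a fit $F_k$. C-FQI sets $Q_k=F_k$, while PC-FQI sets $Q_k=F_k-U_k$ for a penalty
$U_k$. The output policy, $\widehat\pi_K$ or $\widetilde\pi_K$ respectively, is
greedy for $Q_K$ at depths below $m$. At a block $h$ of depth $m$ it plays a known
\emph{safe} action $a_{\max}(h)$, under which the period is almost surely uncensored.

\section{Characterizing the Regret under Censoring}

The three lemmas of this section involve no statistics. They are proved in
Appendix~\ref{app:lem}.

\begin{lemma}\label{lem:markov}
The conditional law of $(R_t,W_{t+1})$ given $(\mathcal F_t,A_t)$ is a function of
$(H_t,A_t)$ alone, and this function is the same for every $t$ and every policy.
\end{lemma}

We may therefore define, on pairs of depth at most $m$,
\[
(\T Q)(h,a)=\E\big[R_t^*+\gamma V_Q(H_{t+1})\,\big|\,H_t=h,\ A_t=a\big].
\]
This is the population regression target of GQ's Definition~3. Clearly
$\|\T0\|_\infty\le\Rm$ and $\|\T Q-\T Q'\|_\infty\le\gamma\|Q-Q'\|_\infty$.

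Let
\[
\tau=\inf\{t:\ |H_t|=m,\ \Delta_t=0\}
\]
be the first period that completes a run of $m+1$ censored periods, with
$\gamma^\infty=0$. GQ's class $\Pi_m$ consists of the policies with $\tau=\infty$
almost surely, and their event $\mathcal C(K,m)$ is $\{\tau>K\}$.

For a policy $\pi$ that is greedy for $Q$ below depth $m$ and plays $a_{\max}$ at
depth $m$, the \emph{boundary action penalty} is
\[
\BAP(\pi)=\E^\pi\sum_{t\ge0}\gamma^t\,\ind[|H_t|=m]\,
\big\{V_Q(H_t)-Q(H_t,a_{\max}(H_t))\big\}.
\]
For $Q=Q_K$ this is the quantity in GQ's Corollary~3, whose prefactor cancels the
normalizations of their visitation measure and their index $I$.

\begin{lemma}\label{lem:stop}
Let $Q$ be bounded and let $\pi$ be as above. Suppose that
\begin{equation}\label{eq:imp}
\big|\widehat R(h,a)-\E[R_t\mid H_t=h,A_t=a,\Delta_t=0]\big|\le\eta
\qquad\text{whenever }|h|<m .
\end{equation}
Then every policy $\pi'$ satisfies
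\[
J(\pi')-J(\pi)\le\frac{2\|\T Q-Q\|_\infty+2\eta}{1-\gamma}+\BAP(\pi)
+2\Vm\,\E^{\pi'}[\gamma^\tau].
\]
\end{lemma}

The regressions compare $Q_k$ with $\T Q_{k-1}$. The next lemma turns this into a
bound on the residual that Lemma~\ref{lem:stop} needs.

\begin{lemma}\label{lem:res}
If $Q_0=0$ and $\|Q_k-\T Q_{k-1}\|_\infty\le u$ for $1\le k\le K$, then
$\|\T Q_K-Q_K\|_\infty\le\gamma^K\Rm+2u/(1-\gamma)$.
\end{lemma}

\section{Theoretical Results}

\subsection{Assumptions and Their Origins}

Fix $\epsilon\in(0,1/2)$, $\epsilon'\in(0,1)$, $\rho\in(0,1]$ and $\lambda>0$, and
put $L=\log(2(m+1)/\epsilon)$. Each depth $i$ has a feature map $\phi_i$ into a
separable Hilbert space. The \emph{width} at a pair $x$ of depth $i$ is
\[
w(x)=\langle\phi_i(x),\Lambda_i^{-1}\phi_i(x)\rangle^{1/2},\qquad
\Lambda_i=\lambda I+\sum_{x'\in\cO^{(i)}}\phi_i(x')\otimes\phi_i(x').
\]
GQ's uncertainty quantifiers are $U_k=\beta_kw$ in both the linear and the kernel
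case. In the latter, $\lambda w^2$ is the posterior variance at noise level
$\zeta^2=\lambda$. Let $\beta$ be the largest multiplier $\beta_k$ of either
algorithm.

\begin{assumption}[GQ's Assumptions 10, 12 and 13]\label{as:gq}\leavevmode
\begin{enumerate}
\item[(a)] The event $\Omega_{\rm str}=\{\min_{i\le m}|\cO^{(i)}|\ge\rho NT\}$ has
probability at least $1-\epsilon$.
\item[(b)] With probability at least $1-\epsilon'$, \eqref{eq:imp} holds with
$\eta=C_1C_5(\epsilon')(NT)^{-\delta}$.
\item[(c)] For each algorithm and each $i\le m$, with probability at least
$1-\epsilon$, we have $|F_k-\T Q_{k-1}|\le U_k$ at all pairs of depth $i$ and for
all $k\le K$.
\end{enumerate}
\end{assumption}

GQ state (b) for the imputed demand, with a constant $C_5(\epsilon')$ and an exponent
$\delta>0$. Multiplying by the stockout cost $C_1$ gives our form.

Let $\mu_i$ be the data law at depth $i$, that is, the expected counting measure of
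$\cO^{(i)}$ normalized to mass one. Put $\Sigma_i=\E_{\mu_i}[\phi_i\otimes\phi_i]$.

\begin{assumption}[Features]\label{as:feat}
One of the following holds for all $i\le m$.
\begin{enumerate}
\item[(a)] Linear case. The map $\phi_i$ has at most $d$ coordinates,
$\|\phi_i\|\le d$, and $\Sigma_i\succeq\sigma I$ with $\sigma>0$. Put
$M=d^2/\sigma$.
\item[(b)] Kernel case. The kernel has a Mercer expansion, so that
$\phi_i=(\sqrt{\theta_{ij}}\,\psi_{ij})_{j\ge1}$ with $(\psi_{ij})_j$ orthonormal in
$L_2(\mu_i)$. Moreover $\|\phi_i\|\le1$ and $|\psi_{ij}|\le\kappa$. Let $d$ be the
least positive integer with $\sum_{j>d}\theta_{ij}\le\lambda d/(\rho NT)$ for all
$i$, and put $M=2\kappa^2d$.
\end{enumerate}
\end{assumption}

GQ impose these conditions in their Appendices~I.2 and~M.2 and absorb $\sigma$ and
$\kappa$ into their constants. Their effective dimension $d_*$ is defined by the same
inequality as $d$, with the sample size in place of $\rho NT$. Hence $d\le d_*$ on
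$\Omega_{\rm str}$.

\begin{assumption}[Sampling]\label{as:samp}
Either (a) for each $i$, given $|\cO^{(i)}|$, the pairs in $\cO^{(i)}$ are i.i.d.\
with law $\mu_i$; or (b) $N\ge120\,dML/\rho$.
\end{assumption}

GQ use (a) tacitly, when they apply to $\cO^{(i)}$ the independent-sample bounds of
\citet{Tropp} and \citet{Chang}. We add the alternative (b) because it permits
arbitrary dependence within a trajectory and requires no further argument.

\subsection{The Regret Analysis}

The only statistical step is the following estimate, proved in
Appendix~\ref{app:width}.

\begin{lemma}\label{lem:width}
Let Assumptions~\ref{as:gq}(a), \ref{as:feat} and~\ref{as:samp} hold, and suppose
$\rho NT\ge120\,dML$. Then, outside an event of probability at most $\epsilon$,
$\Omega_{\rm str}$ implies $\|w\|_\infty^2\le4M/(\rho NT)$.
\end{lemma}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:gq}--\ref{as:samp}, with probability at least
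$1-(2m+4)\epsilon-\epsilon'$, both policies
$\pi\in\{\widehat\pi_K,\widetilde\pi_K\}$ satisfy
\[
\Reg(\pi)\le\cE+\BAP(\pi)+2\Vm\,\E^{\pi^*}[\gamma^\tau],
\]
where
\[
\cE=\Big(\frac{16\beta}{(1-\gamma)^2}+22\Vm\sqrt{dL}\Big)\sqrt{\frac{M}{\rho NT}}
+\frac{2\Vm}{\sqrt{NT}}+\frac{2\eta}{1-\gamma}.
\]
\end{theorem}

The theorem and its corollaries are proved in Appendix~\ref{app:main}. The
probability above exceeds GQ's $1-2((m+3)\epsilon+\epsilon')$. With
$\ell=\log(1/\epsilon)$ and their coverage constant $C_{\rm cov}$, their statistical
errors in the linear and kernel cases are
\begin{align*}
\cE_{\rm stat}&=\max\bigg\{d(d+\ell)\sqrt{\frac{C_{\rm cov}}{\rho NT}},\
d\sqrt{\frac{d(d+\ell)}{\rho NT}}\bigg\}
+\frac{C_5(\epsilon')}{(NT)^{\delta}}+\omega_{NT},\\
\overline\cE_{\rm stat}&=\max\bigg\{d_*(d_*+\ell)\sqrt{\frac{C_{\rm cov}}{\rho NT}},\
\sqrt{\frac{d_*(d_*+\ell)(1+d_*)}{\rho NT}}\bigg\}
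+\frac{C_5(\epsilon')}{(NT)^{\delta}}+\omega_{NT}.
\end{align*}
As in GQ, $\lesssim$ hides logarithmic factors and constants depending on $\gamma$,
$\Rm$, $C_1$ and $\sigma$ or $\kappa$. In both corollaries we use their choice of
multiplier, $\beta\lesssim\sqrt{d(d+\ell)}$, with $d_*$ in place of $d$ in the kernel
case.

\begin{corollary}[GQ's Theorem 1]\label{cor:ideal}
In the linear case, suppose that $\pi^*\in\Pi_m$ and that $a_{\max}$ maximizes $Q_K$
at depth $m$ for both algorithms (GQ's Assumptions~2, 3 and~6). Then, with the
probability in Theorem~\ref{thm:main},
\[
\max\{\Reg(\widehat\pi_K),\Reg(\widetilde\pi_K)\}\le\cE\lesssim\cE_{\rm stat}.
\]
\end{corollary}

For the general bound, GQ suppose that
$\alpha_j=\Pr^{\pi^*}(\Delta_{t+1}=1\mid\Delta_t=\dots=\Delta_{t-j+1}=0)$ does not
depend on $t$ and is nondecreasing in $j$ (their Assumption~14). Put
\[
p={\Pr}^{\pi^*}(\tau>K),\qquad \cE_{\rm cov}=2\Vm(K-m+1)(1-\alpha_1)^m .
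\]

\begin{corollary}[GQ's Theorem 2]\label{cor:general}
Under this condition on $\alpha_j$, with the probability in Theorem~\ref{thm:main},
both policies $\pi\in\{\widehat\pi_K,\widetilde\pi_K\}$ satisfy
\[
\Reg(\pi)\le p\,\big[\cE+\BAP(\pi)\big]+\frac{2-\gamma}{1-\gamma}\,\cE_{\rm cov}.
\]
In the kernel case, taking maxima over the two policies,
\[
\max_\pi\Reg(\pi)\lesssim
p\,\Big[\overline\cE_{\rm stat}+\max_\pi\BAP(\pi)\Big]+\cE_{\rm cov}.
\]
\end{corollary}

GQ's bound is the last display with a further term $\max_\pi\TAP(\pi)$ inside the
bracket. This termination action penalty is a discounted sum of expectations of gaps
of the form $\max_aQ(h,a)-Q(h,a')$ (their Corollary~2 and Appendix~P). It is
therefore nonnegative, and their theorem follows.

\medskip
\noindent\textbf{Managerial insight.} Only the deployed policy has to end a long run
of stockouts. The intermediate iterates may favor unsafe actions at no cost in the
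bound. Also, Theorem~\ref{thm:main} discounts the loss from runs that the data do not
support by the time it takes to reach one. For fixed $m$, this loss does not grow
with the number of iterations.

\section{Conclusion}

The guarantees for C-FQI and PC-FQI follow from the Bellman residual of the last
iterate and the stopping time $\tau$. The same argument applies to any fitted
function with a small residual. Like GQ's theorems, ours takes the accuracy of the
imputation and the validity of the uncertainty quantifiers as hypotheses. Verifying
them for a particular demand model is a separate task.

\appendix

\section{Proof of Theorem~\ref{thm:main} and Its Corollaries}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\rho NT<120\,dML$, then $\cE\ge22\Vm/\sqrt{120}\ge2\Vm$ and the bound is trivial.
Otherwise, intersect the events of Assumption~\ref{as:gq} and
Lemma~\ref{lem:width}. The failure probability is at most
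$\epsilon+\epsilon'+2(m+1)\epsilon+\epsilon$. On the intersection, both algorithms
satisfy
\[
\|Q_k-\T Q_{k-1}\|_\infty\le2\|U_k\|_\infty\le u:=4\beta\sqrt{M/(\rho NT)}.
\]
Since $\gamma^K\le e^{-(1-\gamma)K}\le(NT)^{-1/2}$, Lemma~\ref{lem:res} gives
$\|\T Q_K-Q_K\|_\infty\le\Rm/\sqrt{NT}+2u/(1-\gamma)$. Now apply
Lemma~\ref{lem:stop} with $Q=Q_K$ and $\pi'=\pi^*$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:ideal} and~\ref{cor:general}]
In both cases of the preceding proof we may work inside $\Omega_{\rm str}$. Since
$L\le\ell+\log(2K+2)$, we have $\sqrt{dL}\lesssim\sqrt{d(d+\ell)}$. Also
$\sqrt M=d/\sqrt\sigma$ in the linear case, and $\sqrt M\le\kappa\sqrt{2d_*}$ in the
kernel case. So the first two terms of $\cE$ are $\lesssim$ the second entry of the
relevant maximum. Thus $\cE\lesssim\cE_{\rm stat}$ and
$\cE\lesssim\overline\cE_{\rm stat}$, respectively.

In Corollary~\ref{cor:ideal}, $\BAP(\pi)=0$, and $\tau=\infty$ almost surely under
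$\pi^*$. This proves it.

For Corollary~\ref{cor:general}, put $q=(1-\alpha_1)^m$. Always $\tau\ge m$, and for
$t\ge m$ the chain rule gives
\[
{\Pr}^{\pi^*}(\tau=t)\le{\Pr}^{\pi^*}(\Delta_{t-m}=\dots=\Delta_t=0)
\le\prod_{j=1}^m(1-\alpha_j)\le q .
\]
Hence $2\Vm(1-p)\le\cE_{\rm cov}$. Also, as $m\le K$,
$2\Vm\E^{\pi^*}[\gamma^\tau]\le2\Vm q/(1-\gamma)\le\cE_{\rm cov}/(1-\gamma)$. Write
$\Reg(\pi)=p\,\Reg(\pi)+(1-p)\Reg(\pi)$. Bound the first regret by
Theorem~\ref{thm:main} and the second by $2\Vm$.
\end{proof}

\section{Proof of Lemmas}\label{app:lem}

\subsection{Proof of Lemma~\ref{lem:markov}}

We define a law $\nu_h$ on states by recursion on the depth of $h$. A block of depth
$0$ reveals the state, and $\nu_h$ is the point mass there. Given $\nu_h$ and an
action $a$, draw $S\sim\nu_h$ and make one transition of the underlying process. Let
$\mathsf P_{h,a}$ be the joint law of the profit $R$, the next state $S'$ and the
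next observation $W'$, which is a function of $(S,S')$. For a censored observation
$w'$, let $\nu_{(h,a,w')}$ be the conditional law of $S'$ given $W'=w'$ under
$\mathsf P_{h,a}$. These definitions involve neither a policy nor a time.

We claim that $S_t$ has conditional law $\nu_{H_t}$ given $\mathcal F_t$. This holds
at $t=0$ because $\Delta_{-1}=1$. Suppose it holds at $t$. The action $A_t$ is
conditionally independent of the underlying states given $\mathcal F_t$. By the
Markov property, $(R_t,S_{t+1},W_{t+1})$ then has conditional law
$\mathsf P_{H_t,A_t}$ given $(\mathcal F_t,A_t)$, which is the lemma at time $t$.
Conditioning further on $W_{t+1}$ gives the claim at $t+1$. \qed

\subsection{Proof of Lemma~\ref{lem:stop}}\label{app:stop}

Write $V=V_Q$ and $g=\|\T Q-Q\|_\infty$, and consider any policy. We have
$|H_t|\le m$ for $t\le\tau$, and $V(H_{\tau+1})=0$ if $\tau<\infty$. Since $V$ is
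bounded, every path satisfies
$\sum_{t\le\tau}\gamma^t\{V(H_t)-\gamma V(H_{t+1})\}=V(H_0)$. The event
$\{t\le\tau\}$ lies in $\mathcal F_t$, so conditioning term by term with
Lemma~\ref{lem:markov} gives
\begin{equation}\label{eq:tel}
\E\sum_{t\le\tau}\gamma^tR_t^*
=\E V(H_0)+\E\sum_{t\le\tau}\gamma^t\big\{(\T Q)(H_t,A_t)-V(H_t)\big\}.
\end{equation}

We compare the left side with the true value $J$. By \eqref{eq:imp}, replacing
$R_t^*$ by $R_t$ in the periods $t\le\tau$ of depth below $m$ changes it by at most
$\eta/(1-\gamma)$. A period $t\le\tau$ of depth $m$ has $R_t^*=R_t$ unless $t=\tau$,
where the discounted difference is at most $2\Rm\gamma^\tau$. The periods after
$\tau$ contribute at most $\Vm\gamma^{\tau+1}$ in absolute value. Since
$2\Rm+\gamma\Vm\le2\Vm$,
\begin{equation}\label{eq:cmp}
\Big|J-\E\sum_{t\le\tau}\gamma^tR_t^*\Big|
\le\frac{\eta}{1-\gamma}+2\Vm\,\E[\gamma^\tau].
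\end{equation}

For $\pi'$, use $\T Q\le Q+g\le V+g$ in \eqref{eq:tel}. With \eqref{eq:cmp} this gives
\[
J(\pi')\le\E V(H_0)+\frac{g+\eta}{1-\gamma}+2\Vm\,\E^{\pi'}[\gamma^\tau].
\]
Under $\pi$ we have $\tau=\infty$ almost surely, because $a_{\max}$ is safe, and
$Q(H_t,A_t)=V(H_t)$ below depth $m$. Using $\T Q\ge Q-g$ therefore gives
\[
J(\pi)\ge\E V(H_0)-\frac{g+\eta}{1-\gamma}-\BAP(\pi).
\]
Subtracting proves the lemma. \qed

\medskip
\noindent\textbf{Remark.} GQ's appendix avoids depth $m+1$ by conditioning it away.
Let $\T^\circ$ be $\T$ with the expectation at depth $m$ conditioned on
$\Delta_t=1$, wherever that event has positive probability. If
Assumption~\ref{as:gq}(c) is read with $\T^\circ$, then Lemma~\ref{lem:res} applies
to $\T^\circ$ and bounds $g=\|\T^\circ Q-Q\|_\infty$ for $Q=Q_K$. Contraction gives
$\|Q\|_\infty\le c:=(\Rm+g)/(1-\gamma)$. The functions $\T Q$ and $\T^\circ Q$ differ
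only at depth $m$, and there by at most $2c\Pr(\Delta_t=0\mid H_t,A_t)$. In
\eqref{eq:tel} this adds nothing for $\pi$, and at most $2c\,\E^{\pi'}[\gamma^\tau]$
for $\pi'$. So the bound of Theorem~\ref{thm:main} at most doubles.

\subsection{Proof of Lemma~\ref{lem:res}}

Put $g_k=\|\T Q_k-Q_k\|_\infty$. Then $g_0\le\Rm$, and
\[
g_k\le\|\T Q_k-\T Q_{k-1}\|_\infty+u\le\gamma\|Q_k-Q_{k-1}\|_\infty+u
\le\gamma(u+g_{k-1})+u\le\gamma g_{k-1}+2u .
\]
Iterating gives the claim. \qed

\subsection{Proof of Lemma~\ref{lem:width}}\label{app:width}

We use the following case of \citet[Theorem~3.4]{Pinelis}. Let $\chi_j$ be finitely
many independent centered random vectors in a separable Hilbert space, with
$\|\chi_j\|\le a$ and $\sum_j\E\|\chi_j\|^2\le v$. Then for $r>0$,
\begin{equation}\label{eq:pin}
\Pr\Big(\Big\|\sum_j\chi_j\Big\|\ge r\Big)\le2\Big(\frac{ev}{ra}\Big)^{r/a}.
\end{equation}

Fix a depth and drop its index. Put $n=\rho NT/2$ and $B=n\Sigma+\lambda I$. Then
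\begin{equation}\label{eq:lev}
\sup_x\langle\phi(x),B^{-1}\phi(x)\rangle\le M/n,\qquad \tr(n\Sigma B^{-1})\le2d .
\end{equation}
In the linear case these follow from $B\succeq n\Sigma\succeq n\sigma I$. In the
kernel case $\Sigma$ is diagonal, and they follow from $|\psi_j|\le\kappa$ and
$\sum_j\theta_j/(n\theta_j+\lambda)\le d/n+\lambda^{-1}\sum_{j>d}\theta_j\le2d/n$.

Next, write $\Lambda=\lambda I+\sum_jG_j$, where the $G_j$ are independent, each is a
sum of at most $b$ operators $\phi(x)\otimes\phi(x)$, and $\sum_j\E G_j=\bar n\Sigma$
with $\bar n\ge n$. Under Assumption~\ref{as:samp}(a), condition on a value
$|\cO|=\bar n\ge\rho NT$ and take single observations, so that $b=1$. Smaller values
of $|\cO|$ lie outside $\Omega_{\rm str}$. Under Assumption~\ref{as:samp}(b), take
whole trajectories, so that $b=T$ and $\bar n=\E|\cO|\ge(1-\epsilon)\rho NT$. In both
cases $n\ge60\,bdML$.

The operators $\xi_j=(n/\bar n)B^{-1/2}G_jB^{-1/2}$ are positive semidefinite. By
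\eqref{eq:lev}, their Hilbert--Schmidt norms satisfy $\|\xi_j\|\le\tr\xi_j\le bM/n$.
For $\chi_j=\xi_j-\E\xi_j$ it follows that
\[
\sum_j\E\|\chi_j\|^2\le\frac{bM}{n}\sum_j\E\tr\xi_j\le\frac{2bdM}{n}=:v,
\qquad \|\chi_j\|\le v .
\]
Apply \eqref{eq:pin} with $r=1/2$ and $a=2e^2v$. Since $v\le1/(30L)$ and $4e^2<30$,
we get $\|\sum_j\chi_j\|<1/2$ except with probability
$2e^{-1/(4e^2v)}\le2e^{-L}=\epsilon/(m+1)$. The Hilbert--Schmidt norm dominates the
operator norm, so in that case
\[
B^{-1/2}\Lambda B^{-1/2}\succeq\lambda B^{-1}+\sum_j\xi_j
=I+\sum_j\chi_j\succeq\tfrac12I .
\]
Thus $\Lambda^{-1}\preceq2B^{-1}$, and \eqref{eq:lev} gives $w^2\le2M/n$ at this
depth. A union bound over the $m+1$ depths completes the proof. \qed

\section{Why Are Assumptions~\ref{as:feat} and~\ref{as:samp} Needed?}\label{app:ex}

The proof above does not use this appendix. Let demand be $5$ in even periods and $0$
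in odd periods. Let $C_1=1$ and $C_2=C_3=0$, and let $Y_0$ and all orders lie in
$\{1,2\}$. An even period has depth $0$, is censored, and leaves no stock. An odd
period has depth $1$, is uncensored, earns $0$, and its order becomes the next
inventory. So $m=1$, $\alpha_1=1$, and all actions at depth $1$ are safe. Hence
$\TAP=\cE_{\rm cov}=0$, and $\rho=1/2$ for even $T$. Imputing the known maximal
demand $5$ is exact.

Take $\lambda=1$, and let the features be the indicators of finitely many cells. A
cell with $s$ observations and constant target $z$ has ridge fit $zs/(s+1)$ and width
$(s+1)^{-1/2}$.

\paragraph{Neither assumption can be omitted.}
Let $\gamma=0$, $Y_0=1$, $O_t=1$ and $P_t\in\{1,2\}$, so that an even period earns
$P_t-4$. Use one cell per price at depth $0$ and a single cell at depth $1$. Then
$\BAP=0$, and $\beta_k=3$ satisfies Assumption~\ref{as:gq}(c). If price $1$ is absent
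from the data, C-FQI values it at $0$, selects it, and has regret $1$.

This happens surely if the behavior policy always charges $2$. In that case
$C_{\rm cov}=1$ and Assumption~\ref{as:samp}(a) holds, but $\Sigma_0$ is singular.
It happens with probability $1/2$ if $N=1$ and the behavior policy keeps one price,
chosen by a fair coin. In that case $C_{\rm cov}=2$ and Assumption~\ref{as:feat}
holds, but Assumption~\ref{as:samp} fails. In both cases GQ's printed bounds tend to
$0$ as $T\to\infty$.

\paragraph{Pessimism does not remove the need for Assumption~\ref{as:feat}.}
An intermediate step of GQ's proof (their Appendices~I.1 and~M.1) bounds the regret
of PC-FQI using $C_{\rm cov}$ and no spectral condition. It applies coverage of
$\pi^*$ to trajectories started from blocks visited by the learned policy, which
their Assumption~11 does not cover. When $\beta_k$ varies with $k$, as they allow,
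that intermediate bound can fail.

Let $\gamma=1/2$, $P_t=1$ and $Y_0=2$. An even period earns $2Y_t-5$, so always
ordering $2$ is optimal. At depth $0$ use one cell per value of $(Y_t,O_t)$. At depth
$1$ use three cells: $O_t=1$, $(O_{t-1},O_t)=(2,2)$ and $(O_{t-1},O_t)=(1,2)$. The
behavior policy repeats the orders $2,2,1,1,1,1,2,2$, so $C_{\rm cov}\le2$ and there
is no sampling error. Let $8$ divide $T$, with $s=NT/8\ge676$. Each cell of depth $0$
is seen $s$ times, the cell $(1,2)$ is never seen, and the other two are seen $2s$
times each.

Let $v_k(Y)$ be the value of $V_{Q_k}$ at depth $0$ for PC-FQI, and put
$z=v_{K-2}(2)/2$. Take $\beta_{K-1}=|z|$, and $\beta_k=10$ for all other $k$. By
induction on $k\ge1$, we have $Q_k\le0$ everywhere, $Q_k\ge-7$ on the cells that are
seen, and $-7\le v_k(1)<v_k(2)\le-1/2$. So all targets lie in $[-13/2,0]$ and
$1/4\le\beta_k\le10$. Assumption~\ref{as:gq}(c) then holds on the seen cells because
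$\sqrt{s+1}\ge26$, and on the unseen cell because $|v_{k-1}(2)|/2\le\beta_k$.

At iteration $K-1$ the unseen cell has value exactly $z$. The two seen cells of depth
$1$ have value at most $2sz/(2s+1)-|z|/\sqrt{2s+1}<z$. So $Q_K$ strictly prefers to
order $1$ at depth $0$. At iteration $K$ the unseen cell has value $-10$, so the
greedy action at depth $1$ repeats the previous order. Take this rule as $a_{\max}$,
so that $\BAP(\widetilde\pi_K)=0$. Then $\widetilde\pi_K$ always orders $1$, and its
regret is $2\sum_{j\ge1}4^{-j}=2/3$ however large $NT$ is.

\end{document}
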